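\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Correlation Clustering with Indefinite Low-Rank Matrices: A Tight Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a dataset that contradicts as little as possible of a matrix of signed similarity scores. For general matrices, no constant approximation ratio is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Veldt, Wirth, and Gleich showed that positive semidefinite matrices of constant rank can be clustered optimally, and that a single negative eigenvalue makes exact optimization NP-hard. In this paper we determine what low rank alone guarantees. For every symmetric matrix of rank $r$, with arbitrary weights and eigenvalues of either sign, we give a deterministic $2$-approximation for minimizing disagreements in time $n^{O(r)}$. We prove that this ratio is optimal: by a reduction from Unique Games, every ratio below $2$ is NP-hard at some constant rank. We also give an $O(\log r)$-approximation that runs in polynomial time however large the rank is.
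\end{abstract}

\section{Introduction}

In correlation clustering~\cite{BBC}, each pair of objects carries a score. A positive score says that the two objects belong together, and a negative score says that they belong apart. A clustering pays the magnitude of every score that it contradicts, and the goal is to minimize this total weight of disagreements. The number of clusters is unrestricted.

With arbitrary weights the problem is equivalent to minimum multicut. It has an $O(\log n)$-approximation~\cite{CGW,DEFI}. Every constant ratio is NP-hard under Khot's Unique Games Conjecture~\cite{Khot,CKKRS}, which is proved in a recent preprint~\cite{UGT}.

Scores are often computed from a few features of each object, and then they form a matrix of low rank. Veldt, Wirth, and Gleich~\cite{VWG} proposed this structure as a way around the hardness of the problem. They solved positive semidefinite instances of rank $r$ in time $O(n^{r^2})$, and they proved NP-hardness for rank one with a negative eigenvalue. Semidefiniteness is a strong restriction, since it implies that $r+1$ clusters suffice. It excludes even the score $1-\|p_i-p_j\|^2$ for points in the plane, which has rank at most four and can require arbitrarily many clusters. For matrices with negative eigenvalues, we know of no earlier result in which low rank improves on the ratio $O(\log n)$.

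\textbf{Our Contributions}:
We show that, unless $\mathrm{P}=\mathrm{NP}$, \emph{the best ratio achievable in polynomial time for every fixed rank is exactly $2$}. Our algorithm, \alg{FrameCC}, attains this ratio with no assumption on the eigenvalues or on the range of the weights (Theorem~\ref{thm:two}). Conversely, for each $\varepsilon>0$ there is a constant rank at which the ratio $2-\varepsilon$ is NP-hard (Theorem~\ref{thm:hard}). This lower bound is our only result that uses~\cite{UGT}; without that preprint, it holds under the Unique Games Conjecture. For matrices whose rank grows with $n$, we show that the standard linear program can be rounded with ratio $O(\log r)$ (Theorem~\ref{thm:log}), so the rank can replace the number of nodes in the classical guarantee.

\section{Problem Statement}

The input to \emph{rank-$r$ correlation clustering} is a symmetric rational $n\times n$ matrix $A$ of rank at most $r$, where $1\le r\le n$. Running times omit a fixed polynomial factor in the bit length of $A$. For distinct nodes $i,j\in[n]$, let $w^+_{ij}=\max(A_{ij},0)$ and $w^-_{ij}=\max(-A_{ij},0)$. The cost of a partition $\cC$ of $[n]$ is
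\[
\cost(\cC)=\sum_{i<j\text{ separated}}w^+_{ij}+\sum_{i<j\text{ together}}w^-_{ij},
\]
and $\OPT$ denotes the minimum cost.

We can divide the cost among the clusters. For $S\subseteq[n]$ define
\[
\phi(S)=\frac12\sum_{i\in S,\,j\notin S}w^+_{ij}+\sum_{i,j\in S,\ i<j}w^-_{ij},
\]
so that $\cost(\cC)=\sum_{S\in\cC}\phi(S)$. The matrices $w^+$ and $w^-$ may have high rank. However, in terms of the positive degrees $d_i=\sum_{j\ne i}w^+_{ij}$,
\begin{equation}\label{eq:quad}
\phi(S)=\frac12\sum_{i\in S}(d_i+A_{ii})-\frac12\one_S^TA\one_S .
\end{equation}
Thus $\phi$ is a linear function minus a quadratic form of low rank.

The \emph{cluster LP} of Cao et al.~\cite{CCL} has a variable for each nonempty set:
\begin{equation}\label{eq:clp}
\text{minimize }\sum_S\phi(S)z_S\quad\text{subject to}\quad\sum_{S\ni i}z_S=1\ \text{ for all }i,\qquad z\ge0 .
\end{equation}
Every clustering gives a feasible solution of the same cost, and every feasible solution has $\sum_Sz_S\le n$.

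\section{Theoretical Results}

We first show that the clusters of an optimal solution have a simple description, on which the algorithm of Section~\ref{sec:alg} is built. The rest of the section proves the lower bound.

\subsection{Optimal Clusters in Rank $r$}\label{sec:frames}

One would like to round a low-rank factorization of $A$ to a grid. This cannot be done directly, because entries of $A$ may be exponentially larger than $\OPT$. We instead use a separate coordinate system for each cluster.

Suppose that $\OPT>0$. Fix an optimal clustering $\cC^*$, and let $\Lambda$ be the largest weight of one of its disagreements. Then
\begin{equation}\label{eq:lambda}
\Lambda\le\OPT\le n^2\Lambda/2 .
\end{equation}
The \emph{atoms} are the connected components of the graph of pairs with $A_{ij}>\Lambda$. Each cluster of $\cC^*$ is a union of atoms, and we identify a set of atoms with its union. For atoms $a,b$, let $M_{ab}=\one_a^TA\one_b$. The matrix $M$ is symmetric and has rank at most $r$. We write $M_a$ for its rows.

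A \emph{frame} is a pair $(H,B)$ of disjoint sets of at most $r$ atoms each, such that the rows $M_b$ with $b\in B$ are linearly independent and the entries of $G=(M_{bb'})_{b,b'\in B}$ have magnitude at most $rn^2\Lambda$. An atom $a\notin H$ is \emph{eligible} if
\[
M_a=\sum_{b\in B}x_{ab}M_b\qquad\text{for some }x_a\in[-1,1]^B .
\]
The frame \emph{generates} the sets $H\cup T$, where $T$ is any set of eligible atoms.

Fix a positive integer $N$. Obtain $\tilde x_a$ by rounding each coordinate of $x_a$ toward zero to a multiple of $1/N$. The \emph{rounded cost} of a generated set, relative to the frame, is
\begin{equation}\label{eq:rounded}
\tilde\phi(H\cup T)=\phi(H)+\sum_{a\in T}c_a-\frac12\tilde s^TG\tilde s,
\end{equation}
where $\tilde s=\sum_{a\in T}\tilde x_a$ and $c_a=\frac12\sum_{i\in a}(d_i+A_{ii})-\sum_{h\in H}M_{ah}$.

\begin{theorem}\label{thm:frames}
Every cluster of $\cC^*$ is generated by some frame. For every frame and every set $S$ that it generates, $|\tilde\phi(S)-\phi(S)|\le n^7\Lambda/N$.
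\end{theorem}

\begin{proof}
\textbf{Step 1: Finding a frame.}
Let $S\in\cC^*$, and let $i,j$ lie in different atoms of $S$. Then $A_{ij}\le\Lambda$ by the definition of atoms, and $A_{ij}\ge-\Lambda$ by the definition of $\Lambda$. Hence $|M_{ab}|\le n^2\Lambda$ for distinct atoms $a,b$ of $S$.

Let $H$ consist of the atoms of $S$ with $|M_{aa}|>rn^2\Lambda$. Any $r+1$ of them would give a strictly diagonally dominant, and hence nonsingular, submatrix of $M$. So $|H|\le r$.

Let $T$ consist of the other atoms of $S$. Among the rows indexed by $T$, choose a basis $B$ for their span that has maximum volume (a barycentric spanner~\cite{AK}). Replacing $b\in B$ by $a\in T$ multiplies the volume by $|x_{ab}|$, so $|x_{ab}|\le1$. Therefore $(H,B)$ is a frame that generates $S$.

\medskip\noindent\textbf{Step 2: Bounding the error.}
Since $M$ is symmetric, $M_{aa'}=x_a^TGx_{a'}$ for all eligible $a,a'$. By~\eqref{eq:quad}, the right side of~\eqref{eq:rounded} becomes exactly $\phi(H\cup T)$ when $\tilde s$ is replaced by $s=\sum_{a\in T}x_a$. The error is therefore
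\[
\tfrac12\bigl|(s-\tilde s)^TG(s+\tilde s)\bigr|\le\frac12\cdot\frac{rn}{N}\cdot rn^2\Lambda\cdot2rn\le\frac{n^7\Lambda}{N}.\qedhere
\]
\end{proof}

\subsection{From Bounded Degree to Low Rank}

For the lower bound we need a supply of low-rank matrices. We obtain it by polynomial interpolation, a device familiar from the study of sign rank~\cite{AFR}.

\begin{lemma}\label{lem:embed}
Let $\Gamma$ be a graph on $[n]$ with maximum degree $\Delta$ and nonnegative rational edge weights $w_{ij}$. In polynomial time one can compute a symmetric matrix $A$ of rank at most $4\Delta+2$ such that $A_{ij}=w_{ij}$ on the edges and $A_{ij}\le-2$ for distinct nonadjacent $i,j$.
\end{lemma}

\begin{proof}
Let $p_i$ be a polynomial of degree at most $\Delta$ with $p_i(j)=w_{ij}/2$ for each neighbor $j$ of $i$. Put $Z=1+\max_{i,j}|p_i(j)|$ and
\[
q_i(t)=p_i(t)-Z\prod_{j\text{ adjacent to }i}(t-j)^2 .
\]
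Then $q_i(j)=w_{ij}/2$ at the neighbors of $i$, and $q_i(j)\le-1$ at all other nodes. Each $q_i$ has degree at most $2\Delta$, so the matrix $(q_i(j))$ has rank at most $2\Delta+1$. Take $A_{ij}=q_i(j)+q_j(i)$.
\end{proof}

A clustering of $A$ with cost below $2$ partitions $\Gamma$ into cliques, and its cost is the weight of the edges that it cuts. It therefore suffices to prove hardness for this weighted \emph{cluster deletion} problem on graphs of bounded degree. The known factor-two reductions for cluster deletion~\cite{CX,AKV,Adr} produce unbounded degrees, so we need a different one.

\subsection{Two Inequalities on Product Spaces}

Let $\Omega$ be a finite probability space, and let $f:\Omega^K\to[K]$ select one of $K$ independent samples $\omega=(\omega_1,\dots,\omega_K)$. Write $\omega^{(b)}$ for $\omega$ with coordinate $b$ redrawn, and define the \emph{switching cost}
\[
c(f)=\sum_{b=1}^K\Pr\bigl[f(\omega)=b\ \text{ or }\ f(\omega^{(b)})\ne f(\omega)\bigr].
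\]
This measures how often the selected sample changes. A constant function has switching cost $1$. The next lemma is the source of the factor two: a rule that favors no index must pay almost twice as much.

\begin{lemma}\label{lem:switch}
For every $\varepsilon\in(0,1)$ there is $\alpha\in(0,1)$, independent of $K$ and $\Omega$, such that $\sum_a\Pr[f=a]^2\le\alpha$ implies $c(f)\ge2-\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $c(f)\le2$. Put $R=8/\varepsilon$. We reveal the coordinates in order and track the probabilities $\mu^b_a=\Pr[f=a\mid\omega_1,\dots,\omega_b]$. Let $Y_b=\mu^b_{f(\omega)}/\mu^{b-1}_{f(\omega)}$, and call $b$ a \emph{jump} if $Y_b>R$.

Fix $b$ and condition on $\omega_1,\dots,\omega_{b-1}$. Let $\nu=\mu^{b-1}$, and let $\mu$ and $\mu'$ be the values of $\mu^b$ at $\omega$ and $\omega^{(b)}$. These two vectors are independent and identically distributed, with mean $\nu$. Given also the two values of coordinate $b$, the event $f(\omega)=f(\omega^{(b)})=a$ has probability at most $\min(\mu_a,\mu'_a)$. So the $b$th term of $c(f)$ is at least the expectation of
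\begin{equation}\label{eq:Z}
Z_b=1-\sum_{a\ne b}\min(\mu_a,\mu'_a)=\mu_b+\sum_{a\ne b}(\mu_a-\mu'_a)_+ .
\end{equation}

\noindent\textbf{Step 1: Jumps add to the cost.}
Let $S=\{a:\mu_a>R\nu_a\}$, and define $S'$ from $\mu'$ in the same way. By~\eqref{eq:Z}, $Z_b\ge\mu(S\cup\{b\})-\mu'(S)$. By symmetry we also have $Z_b\ge\mu'_b$. Hence
\[
Z_b\ge\one[b\notin S']\,\mu(S\cup\{b\})+\one[b\in S']\,\mu'_b-\mu'(S).
\]
Markov's inequality gives $\Pr[b\in S']\le1/R$, and independence gives $\E\mu'(S)=\E\nu(S)\le\E\mu(S)/R$. Using independence again,
\begin{align*}
\E Z_b&\ge(1-1/R)\,\E\mu(S\cup\{b\})+\E\bigl[\one[b\in S]\mu_b\bigr]-\E\mu(S)/R\\
&\ge(1-2/R)\,\E\bigl[\mu_b+\mu(S)\bigr].
\end{align*}
The last step uses $\mu(S\cup\{b\})+\one[b\in S]\mu_b=\mu_b+\mu(S)$. Once the conditioning is removed, $\E\mu_b=\Pr[f=b]$ and $\E\mu(S)=\Pr[b\text{ is a jump}]$. Summing over $b$ gives
\begin{equation}\label{eq:jump}
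c(f)\ge(1-2/R)\bigl(2-\Pr[\text{no jump}]\bigr).
\end{equation}

\noindent\textbf{Step 2: A jump almost always occurs.}
By~\eqref{eq:Z}, $Z_b\ge\sum_a(\mu_a-\mu'_a)_+$. Jensen's inequality in $\mu'$ yields
\[
\E Z_b\ge\E\sum_a(\mu_a-\nu_a)_+=\E(1-1/Y_b)_+ .
\]
If $Y_b\le R$, then $(1-1/Y_b)_+\ge(\ln Y_b)/R$. Also $\prod_bY_b=1/\mu^0_{f(\omega)}$. Therefore
\[
2\ge c(f)\ge\frac1R\,\E\Bigl[\one[\text{no jump}]\,\ln\bigl(1/\mu^0_{f(\omega)}\bigr)\Bigr].
\]
By hypothesis $\E\mu^0_{f(\omega)}\le\alpha$, so $\mu^0_{f(\omega)}\le\sqrt\alpha$ except with probability $\sqrt\alpha$. It follows that $\Pr[\text{no jump}]\le\sqrt\alpha+4R/\ln(1/\alpha)$. Choose $\alpha$ so that this is at most $\varepsilon/2$. Then~\eqref{eq:jump} gives $c(f)\ge(1-\varepsilon/4)(2-\varepsilon/2)\ge2-\varepsilon$.
\end{proof}

The second inequality follows the standard argument of Kahn, Kalai, and Linial~\cite{KKL} and Friedgut~\cite{Fri}. Let $I$ be a finite set, let $x\in[K]^I$ be uniform, and let $F,G$ map $[K]^I$ to probability vectors in $\mathbb{R}^K$. Define
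\begin{gather*}
\Inf_\ell(F)=\E\|F(x)-F(x^{(\ell)})\|_1,\qquad\Inf(F)=\sum_{\ell\in I}\Inf_\ell(F),\\
\Cov(F,G)=\E\langle F,G\rangle-\langle\E F,\E G\rangle .
\end{gather*}

\begin{lemma}\label{lem:common}
For all $K$ and all $J,\eta>0$ there is $\tau>0$, independent of $I$, with the following property. If $\Inf(F),\Inf(G)\le J$ and $\Cov(F,G)\ge\eta$, then some $\ell$ has both $\Inf_\ell(F)\ge\tau$ and $\Inf_\ell(G)\ge\tau$.
\end{lemma}

\begin{proof}
Let $F=\sum_{S\subseteq I}F_S$ be the Efron--Stein orthogonal decomposition, and let $D_\ell F=F-\E_{x_\ell}F=\sum_{S\ni\ell}F_S$. The components of $D_\ell F$ lie in $[-1,1]$, and $\E\|D_\ell F(x)\|_1\le\Inf_\ell(F)$. Hence $\sum_S|S|\,\|F_S\|_2^2=\sum_\ell\|D_\ell F\|_2^2\le J$, and the same holds for $G$. For $d=\lceil2J/\eta\rceil$, sets of size above $d$ therefore contribute at most $\eta/2$ to the covariance. By Cauchy--Schwarz,
\[
\eta/2\le\sum_\ell\|(D_\ell F)^{\le d}\|_2\,\|(D_\ell G)^{\le d}\|_2 ,
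\]
where the superscript denotes the part of degree at most $d$.

By hypercontractivity~\cite[Theorem 10.21]{OD}, there is $C=C(K,d)$ such that $\|h\|_4\le C\|h\|_2$ for every real function $h$ of degree at most $d$ on $[K]^I$. By H\"older's inequality, $\|h^{\le d}\|_2\le C\|h\|_{4/3}$ for every $h$. If $|h|\le1$, this is at most $C(\E|h|)^{3/4}$. Applying this to each component gives $\|(D_\ell F)^{\le d}\|_2\le C\Inf_\ell(F)^{3/4}$, and likewise for $G$. Thus
\[
\eta/2\le C^2\sum_\ell\bigl(\Inf_\ell(F)\Inf_\ell(G)\bigr)^{3/4}\le C^2J\max_\ell\bigl(\Inf_\ell(F)\Inf_\ell(G)\bigr)^{1/4}.
\]
Each influence is at most $2$, so we can take $\tau=\frac12\bigl(\eta/(2C^2J)\bigr)^4$.
\end{proof}

\subsection{Hardness Below Factor Two}

A \emph{unique game} is a bipartite multigraph $(U,V,E)$ with an alphabet $\Sigma$ and a permutation $\pi_e$ of $\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\sigma(v)=\pi_e(\sigma(u))$. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies.

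\begin{theorem}[{\cite[Theorem 1.1]{UGT}}]\label{thm:ug}
For all $\gamma,\delta\in(0,1/2)$ there is an alphabet over which it is NP-hard to distinguish unique games of value at least $1-\delta$ from those of value at most $\gamma$.
\end{theorem}

We need the degree of the game to be bounded independently of $\delta$. This follows from degree reduction by expanders, as in Moshkovitz and Raz~\cite{MR}.

\begin{lemma}\label{lem:regular}
Theorem~\ref{thm:ug} holds for $D$-regular games, where $D$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Start from Theorem~\ref{thm:ug} with parameters $\gamma/2$ and $\delta$. For some $d=d(\gamma)$, one can construct in polynomial time $d$-regular multigraphs of every size whose nontrivial normalized eigenvalues have magnitude at most $\gamma/4$. Place such an expander on the set of edges at each vertex.

The new game has a copy of $E$ on each side. For each $e=(u,v)$, each neighbor $e'$ of $e$ in the expander at $u$, and each neighbor $e''$ of $e$ in the expander at $v$, join the left copy of $e'$ to the right copy of $e''$ with permutation $\pi_e$. This game is $d^2$-regular. Copying labels shows that its value is at least the old value.

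Conversely, fix a labeling of the new game. Let $p_e,q_e\in\mathbb{R}^\Sigma$ be the distributions of the labels of $e'$ and $e''$ given $e$. Let $\bar p_u$ and $\bar q_v$ be their averages over the edges at $u$ and at $v$. By expansion, $\E_e\|p_e-\bar p_u\|_2^2$ and $\E_e\|q_e-\bar q_v\|_2^2$ are at most $(\gamma/4)^2$. The satisfied fraction is therefore
\[
\E_e\langle\pi_ep_e,q_e\rangle\le\E_e\langle\pi_e\bar p_u,\bar q_v\rangle+\gamma/2 .
\]
The expectation on the right is the expected fraction satisfied by a random labeling of the old game, so it is at most the old value.
\end{proof}

In our reduction each node holds $K$ \emph{names}, and nodes can be clustered together only if they share a name. As in the reduction of Manokaran et al.\ for metric labeling~\cite{MNRS}, a long code lets a good labeling select one name for each node. The new difficulty is that each name may occur in only boundedly many nodes. We therefore use no edges to test the constraints of the game. The constraints are enforced because the same node arises from many different parts of the game.

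\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ there is a constant $r$ such that it is NP-hard to approximate rank-$r$ correlation clustering within a factor of $2-\varepsilon$.
\end{theorem}

\begin{proof}
It suffices to show, for each rational $\varepsilon\in(0,1/6)$, that at some constant rank it is NP-hard to distinguish $\OPT\le1+2\varepsilon$ from $\OPT>2-4\varepsilon$.

Take $\alpha$ from Lemma~\ref{lem:switch}, and set
\[
\beta=\varepsilon\alpha,\quad K=\lceil4/\beta\rceil,\quad\kappa=\varepsilon/K,\quad Q=\lceil3K^3/\varepsilon\rceil,\quad J=64/(\kappa\beta).
\]
Take $\tau\le1$ from Lemma~\ref{lem:common} with $\eta=\beta/4$, and choose $0<\gamma<(\beta/16)(\tau/J)^2$. Lemma~\ref{lem:regular} now fixes $D$. Next choose $m$ with $(1-D^{1-K})^m\le\beta/16$. Finally, set $\delta=\varepsilon/(K(K+1)m)$, which fixes $\Sigma$. We reduce from $D$-regular games with these parameters.

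\medskip\noindent\textbf{Step 1: Building the instance.}
For $\vu\in U^m$, let $\Omega_\vu$ be the set of pairs $(\ve,t)$ in which $\ve=(e_1,\dots,e_m)$, each $e_i$ is an edge at $u_i$, and $t\in[Q]$ is a \emph{tag}. The \emph{name} of $(\ve,t)$ is $(\vv,t)$, where $\vv\in V^m$ lists the right endpoints of $\ve$. Fix a total order on names. Let $\pi_\ve$ be the permutation of $\Sigma^m$ that applies $\pi_{e_i}$ in each coordinate $i$.

Let $\omega\in\Omega_\vu^K$ have entries $\omega_a=(\ve^a,t^a)$ with names $(\vv^a,t^a)$, and let $x$ be a function from $\Sigma^m$ to $[K]$. Define the multiset
\[
P(\vu,\omega,x)=\Bigl\{\bigl((\vv^a,t^a),\ \pi_{\ve^a}(x^{-1}(a))\bigr):a\in[K]\Bigr\}.
\]
It consists of $K$ pairs, each made of a name and a subset of $\Sigma^m$. These multisets are the nodes of a graph $\Gamma$. Equal multisets are the same node, even when they come from different triples $(\vu,\omega,x)$. Two distinct nodes are adjacent if they share a name.

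Each $\vu$ produces a bounded number of nodes, and each name arises from at most $D^m$ tuples $\vu$. So $\Gamma$ has polynomial size, and its degree is bounded in terms of $\varepsilon$ alone.

From now on $\vu$, $\omega$, and $x$ are uniformly random. We weight the edges so that a partition of $\Gamma$ cuts total weight
\begin{multline}\label{eq:test}
\sum_{b\in[K]}\Pr\bigl[P(\vu,\omega,x)\text{ and }P(\vu,\omega^{(b)},x)\text{ are separated}\bigr]\\
+\kappa\sum_{\ell\in\Sigma^m}\Pr\bigl[P(\vu,\omega,x)\text{ and }P(\vu,\omega,x^{(\ell)})\text{ are separated}\bigr].
\end{multline}
This is possible because the two nodes in each event share a name. Edges that occur in no event get weight zero. Lemma~\ref{lem:embed} turns $\Gamma$ into a matrix of constant rank.

\medskip\noindent\textbf{Step 2: A good labeling gives a cheap clustering.}
Suppose $\sigma$ satisfies at least a $1-\delta$ fraction of the edges, and apply $\sigma$ to tuples coordinatewise. Call a pair $((\vv,t),X)$ \emph{marked} if $\sigma(\vv)\in X$. Assign to each node the least name among its marked pairs, or its least name if no pair is marked. Group the nodes by assigned name. Every cluster is a clique.

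The samples $\omega$ and $\omega^{(b)}$ together involve $(K+1)m$ edges of the game, each uniformly distributed. If all are satisfied, then in both nodes the only marked pair is the one with index $x(\sigma(\vu))$. The nodes can then be separated only if this index is $b$. So the first sum in~\eqref{eq:test} is at most $1+K(K+1)m\delta=1+\varepsilon$.

For fixed $\vu$ and $\omega$, the assigned name depends on $x$ only at the at most $K$ coordinates $\pi_{\ve^a}^{-1}(\sigma(\vv^a))$. The second term is thus at most $\kappa K=\varepsilon$. Hence $\OPT\le1+2\varepsilon$.

\medskip\noindent\textbf{Step 3: A cheap clustering gives a selection rule.}
Now suppose some clustering has cost at most $2-4\varepsilon$. We will show that the value of the game exceeds $\gamma$. All clusters are cliques, so the cost equals~\eqref{eq:test}.

Fix a representative node in each cluster. For a node $p$, let $h(p)$ be the least name that $p$ shares with its representative. Let $f_{\vu,x}(\omega)$ be the least index $a$ for which $\omega_a$ has the name $h(P(\vu,\omega,x))$.

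Consider $p=P(\vu,\omega,x)$ and $p'=P(\vu,\omega^{(b)},x)$. Suppose they are in the same cluster and $h(p)\ne h(p')$. Then the new name at index $b$ occurs in the representative of $p$, or the old name occurs in the representative of $p'$. The new tag is independent of $p$, and the old tag is independent of $p'$. So this happens with probability at most $2K/Q$.

The $K+1$ tags are distinct except with probability at most $K^2/Q$. When they are distinct, each of the events $f_{\vu,x}(\omega)=b$ and $f_{\vu,x}(\omega^{(b)})\ne f_{\vu,x}(\omega)$ forces $h(p)\ne h(p')$. Summing over $b$ gives
\begin{equation}\label{eq:cheap}
\E_{\vu,x}\,c(f_{\vu,x})\le2-4\varepsilon+K(2K+K^2)/Q\le2-3\varepsilon .
\end{equation}

\noindent\textbf{Step 4: The rule has influential coordinates.}
Let $g_{\vu,\omega}(x)\in\mathbb{R}^K$ be the indicator vector of the index $f_{\vu,x}(\omega)$, and let $F_\vu=\E_\omega\,g_{\vu,\omega}$. By Lemma~\ref{lem:switch} and~\eqref{eq:cheap}, the event $\|F_\vu(x)\|_2^2\le\alpha$ has probability at most $(2-3\varepsilon)/(2-\varepsilon)\le1-\varepsilon$. Consequently
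\[
\E_{\vu,\omega,x}\langle F_\vu(x),g_{\vu,\omega}(x)\rangle=\E_{\vu,x}\|F_\vu(x)\|_2^2\ge\beta .
\]

Permuting the entries of $\omega$ together with the values of $x$ preserves both their distribution and the node $P(\vu,\omega,x)$. So, given $\vu$ and given that the tags are distinct, the selected index is uniform on $[K]$. Every entry of $\E_xF_\vu(x)$ is therefore at most $1/K+K^2/Q\le2/K\le\beta/2$. This gives
\[
\E_{\vu,\omega}\Cov(F_\vu,g_{\vu,\omega})\ge\beta/2 .
\]
The covariance is at most $1$, so it is at least $\beta/4$ with probability at least $\beta/4$.

The nodes $P(\vu,\omega,x)$ and $P(\vu,\omega,x^{(\ell)})$ have the same names. If they lie in one cluster, then the same index is selected for both. The second term of~\eqref{eq:test} is at most $2$, so $\E\Inf(g_{\vu,\omega})\le4/\kappa$. By convexity, $\E\Inf(F_\vu)\le4/\kappa$ as well. Each of these total influences exceeds $J$ with probability at most $\beta/16$.

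For any function $F$, define the list $\cL(F)=\{\ell:\Inf_\ell(F)\ge\tau\}$ if $\Inf(F)\le J$, and $\cL(F)=\varnothing$ otherwise. Every list has size at most $J/\tau$. Lemma~\ref{lem:common} now gives
\begin{equation}\label{eq:lists}
\Pr_{\vu,\omega}\bigl[\cL(F_\vu)\cap\cL(g_{\vu,\omega})\ne\varnothing\bigr]\ge\beta/8 .
\end{equation}

\noindent\textbf{Step 5: Recovering a labeling.}
The $m$ \emph{columns} $(u_i,e^1_i,\dots,e^K_i)$ are independent of each other and of the tags. Call column $i$ \emph{collapsed} if $e^1_i=\dots=e^K_i$. This has probability $D^{1-K}$. By~\eqref{eq:lists} and the choice of $m$, with probability at least $\beta/16$ the two lists intersect and some column is collapsed.

We can therefore fix the position $i$ of the first collapsed column, all other columns, and all tags, so that the lists intersect with conditional probability at least $\beta/16$. The only remaining randomness is the edge $e=(u,v)$ in column $i$, and this edge is uniform on $E$. The function $F_\vu$ depends only on $u$.

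Let $\Pi_e$ be the permutation of $\Sigma^m$ that applies $\pi_e$ in coordinate $i$ alone. Substitute $x=y\circ\Pi_e$. The $a$th pair of $P(\vu,\omega,x)$ becomes
\[
\bigl((\vv^a,t^a),\ (\pi_{\ve^a}\circ\Pi_e^{-1})(y^{-1}(a))\bigr).
\]
The map $\pi_{\ve^a}\circ\Pi_e^{-1}$ does not depend on $e$, and the name depends on $e$ only through $v$. These $K$ indexed pairs determine the selected index. Hence $g_{\vu,\omega}(y\circ\Pi_e)=G_v(y)$ for a function $G_v$ that depends only on $v$. It follows that
\[
\cL(G_v)=\Pi_e\bigl(\cL(g_{\vu,\omega})\bigr).
\]

Label each $u\in U$ by the $i$th coordinate of a random member of $\cL(F_\vu)$. Independently, label each $v\in V$ by the $i$th coordinate of a random member of $\cL(G_v)$. Use any label when a list is empty. If $\ell\in\cL(F_\vu)\cap\cL(g_{\vu,\omega})$, then with probability at least $(\tau/J)^2$ the chosen members are $\ell$ and $\Pi_e(\ell)$, and $e$ is satisfied. The value of the game is therefore at least $(\beta/16)(\tau/J)^2>\gamma$.
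\end{proof}

\section{Algorithms}\label{sec:alg}

We now match the lower bound. We use frames to solve the cluster LP almost optimally, and then round the solution. The last subsection treats matrices whose rank is too large for this approach.

\subsection{Solving the Cluster LP}

Within a frame, the rounded cost can be computed by a dynamic program like the one for knapsack~\cite{IK}. Fractional combinations of clusters then correspond to flows through the states of that program.

\begin{theorem}\label{thm:lp}
For every $\varepsilon\in(0,1)$, a feasible solution of~\eqref{eq:clp} with value at most $(1+\varepsilon)\OPT$ can be found deterministically in time $(n/\varepsilon)^{O(r)}$.
\end{theorem}

\begin{proof}
If $\OPT=0$, the components of the positive pairs form an optimal clustering. Otherwise, try every nonzero value $|A_{ij}|$ for $\Lambda$ and keep the best solution found. It suffices to analyze the correct value. Set $N=\lceil2n^8/\varepsilon\rceil$, so that the error in Theorem~\ref{thm:frames} is at most $\varepsilon\Lambda/(2n)$.

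We build an acyclic network with one source and one sink. Consider a frame $(H,B)$ with eligible atoms $a_1,\dots,a_k$. It receives its own vertices $(j,s)$, where $0\le j\le k$ and $s\in[-j,j]^B$ has coordinates that are multiples of $1/N$. Its arcs are as follows.
\begin{enumerate}
\item An arc of length $\phi(H)$ leads from the source to $(0,0)$. It \emph{takes} the atoms of $H$.
\item For $1\le j\le k$, an arc of length $0$ leads from $(j-1,s)$ to $(j,s)$. An arc of length $c_{a_j}$ leads from $(j-1,s)$ to $(j,s+\tilde x_{a_j})$ and takes $a_j$.
\item An arc of length $-\frac12s^TGs$ leads from $(k,s)$ to the sink.
\end{enumerate}
The source--sink paths through these vertices correspond to the sets generated by the frame. By~\eqref{eq:rounded}, the length of a path is the rounded cost of its set. There are at most $(n+1)^{2r}$ frames, so the network has size $(n/\varepsilon)^{O(r)}$.

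By linear programming, find a nonnegative source--sink flow of minimum total length such that, for each atom, the arcs that take it carry total flow $1$. Decompose the flow into paths, and discard the paths that represent the empty set, which have length zero. The remaining path weights give a feasible solution $z$ of~\eqref{eq:clp}.

By Theorem~\ref{thm:frames}, the clusters of $\cC^*$ give a feasible flow of length at most $\OPT+\varepsilon\Lambda/2$. Since $\sum_Sz_S\le n$, passing from rounded to true costs adds at most another $\varepsilon\Lambda/2$. The claim follows from $\Lambda\le\OPT$.
\end{proof}

\subsection{A Factor-Two Algorithm}

We use the rounding of Cao et al.~\cite{CCL}, which follows Kleinberg and Tardos~\cite{KT}. Fan, Lee, and Lee~\cite[Lemma 2.4]{FLL} observe that it works for arbitrary weights. We include the argument in order to derandomize it.

\begin{lemma}\label{lem:round}
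A feasible solution $z$ of~\eqref{eq:clp} can be rounded to a clustering of cost at most $2\sum_S\phi(S)z_S$, deterministically and in time polynomial in $n$ and the size of its support.
\end{lemma}

\begin{proof}
Let $y_{ij}=\sum_{S\supseteq\{i,j\}}z_S$. The value of $z$ is $\sum_{i<j}\bigl(w^+_{ij}(1-y_{ij})+w^-_{ij}y_{ij}\bigr)$. Repeatedly draw a set $S$ with probability proportional to $z_S$, and make its unclustered nodes a new cluster. The first set that meets $\{i,j\}$ decides that pair. So the pair is joined with probability $y_{ij}/(2-y_{ij})\le y_{ij}$, and separated with probability $2(1-y_{ij})/(2-y_{ij})\le2(1-y_{ij})$.

These probabilities stay the same as long as both nodes are unclustered. We can therefore compute the expected final cost after any sequence of draws. At each step, choose a set in the support that contains an unclustered node and minimizes this expectation. The expectation never increases, and there are at most $n$ steps.
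\end{proof}

Together with Theorem~\ref{thm:lp}, this gives ratio $2+2\varepsilon$. Algorithm~\ref{alg:frame} removes the $\varepsilon$ by guessing the heaviest disagreement and paying for it only once.

\begin{algorithm}[h]
\caption{\alg{FrameCC}}\label{alg:frame}
\begin{algorithmic}
\STATE \textbf{Input:} a symmetric $n\times n$ matrix $A$ of rank at most $r$, with $n\ge2$
\FOR{each pair $i<j$}
\STATE 1. Form $A'$ from $A$ by setting entries $(i,j)$ and $(j,i)$ to zero
\STATE 2. Apply Theorem~\ref{thm:lp} to $A'$ with $\varepsilon=1/n^2$
\STATE 3. Round the solution by Lemma~\ref{lem:round}
\ENDFOR
\STATE \textbf{Output:} the clustering found that is cheapest for $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
\alg{FrameCC} is a deterministic $2$-approximation for rank-$r$ correlation clustering, and it runs in time $n^{O(r)}$.
\end{theorem}

\begin{proof}
Each $A'$ has rank at most $r+2$, which gives the running time. If $\OPT=0$, we detect this beforehand and return the components of the positive pairs. Otherwise, consider the iteration in which $\{i,j\}$ is a disagreement of $\cC^*$ with weight $\Lambda$. The optimum for $A'$ is at most $\OPT-\Lambda$, and restoring the pair adds at most $\Lambda$ to any cost. By~\eqref{eq:lambda}, the output costs at most
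\[
2(1+n^{-2})(\OPT-\Lambda)+\Lambda\le2\,\OPT+2\,\OPT/n^2-\Lambda\le2\,\OPT.\qedhere
\]
\end{proof}

In applications, one often clusters a low-rank approximation of the true scores. The guarantee is stable under this substitution.

\begin{corollary}
Given any symmetric matrix $A$ and a symmetric matrix $\hat A$ of rank $r$, one can find in time $n^{O(r)}$ a clustering whose cost for $A$ is at most $2\,\OPT+3\sum_{i<j}|A_{ij}-\hat A_{ij}|$.
\end{corollary}

\begin{proof}
The costs of any clustering for $A$ and for $\hat A$ differ by at most $\sum_{i<j}|A_{ij}-\hat A_{ij}|$. Apply Theorem~\ref{thm:two} to $\hat A$.
\end{proof}

\subsection{An Algorithm for Growing Rank}

The standard relaxation minimizes $\sum_{i<j}\bigl(w^+_{ij}x_{ij}+w^-_{ij}(1-x_{ij})\bigr)$ over pseudometrics $x$ with values in $[0,1]$. Its value $\mathrm{LP}$ is at most $\OPT$. We show that low rank limits how many well-separated cluster centers can lie near any one node. We then apply the random partition of C\u{a}linescu, Karloff, and Rabani~\cite{CKR}. Let $H_k=\sum_{j=1}^k1/j$.

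\begin{theorem}\label{thm:log}
There is a randomized polynomial-time algorithm that, for every $r$ and every input of rank $r$, returns a clustering of expected cost at most $(32+8H_{2r})\,\mathrm{LP}$.
\end{theorem}

\begin{proof}
Let $x$ be an optimal solution, and let $\lambda_i$ be the LP cost of the pairs that contain $i$. Call $i$ \emph{good} if $16\lambda_i<d_i$. Make every other node a singleton, at total cost at most $16\sum_i\lambda_i=32\,\mathrm{LP}$. As \emph{centers}, choose a maximal set of good nodes with pairwise distances at least $1/4$. Every good node is within distance $1/4$ of a center.

\medskip\noindent\textbf{Step 1: Each node is within distance $3/8$ of at most $r$ centers.}
Let $T$ be the set of centers within distance $3/8$ of some fixed node. The balls $B_t=\{j\ne t:x_{tj}<1/8\}$, for $t\in T$, are disjoint and contain no center. Define $W_{st}=\sum_{j\in B_t}A_{sj}$ for $s,t\in T$. This matrix has rank at most $r$.

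Fix $s\in T$. Let $p$ be the positive weight from $s$ to nodes outside $B_s$, and let $q$ be the negative weight from $s$ into the union of the balls. The pairs counted by $p$ have length at least $1/8$, and those counted by $q$ have length at most $7/8$. So $p+q\le8\lambda_s$, and
\[
W_{ss}-\sum_{t\ne s}|W_{st}|\ge d_s-2p-q\ge d_s-16\lambda_s>0 .
\]
Thus $W$ is nonsingular, and $|T|\le r$.

\medskip\noindent\textbf{Step 2: Clustering the good nodes.}
Choose $\rho$ uniformly from $[1/4,3/8]$, and order the centers at random. Assign each good node to the first center within distance $\rho$. Clusters have diameter at most $3/4$, so a negative pair inside a cluster costs at most four times its LP cost.

For good nodes $i,j$, at most $2r$ centers can capture either one. Sort these centers by their distance to $\{i,j\}$. If the pair is separated, then the first center to capture either node captures only one. For the $k$th sorted center to do this, $\rho$ must lie in an interval of length at most $x_{ij}$, and this center must precede the $k-1$ closer ones in the random order. The pair is therefore separated with probability at most $\sum_{k\le2r}8x_{ij}/k=8H_{2r}x_{ij}$. Adding the contributions proves the theorem.
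\end{proof}

The relaxation has integrality gap $\Omega(\log n)$ on $n$ nodes~\cite{CGW,DEFI}, and an instance on $r$ nodes has rank at most $r$. So its gap on matrices of rank $r$ is $\Theta(\log r)$.

\section{Related Work}

The closest work is that of Veldt, Wirth, and Gleich~\cite{VWG}, who introduced the low-rank problem. Their exact algorithm relies on convexity and on a bound on the number of clusters, and neither is available for indefinite matrices. Their hardness proof is a reduction from Partition and does not exclude an approximation scheme.

Constant ratios are known for other restricted weights. For unweighted complete graphs, the cluster LP~\cite{CCL} has led to ratios below $1.39$~\cite{GS}. Jafarov et al.~\cite{JKMM} handle positive weights in a bounded range when the negative weights are bounded below. Fan, Lee, and Lee~\cite{FLL} obtain ratio $2+\varepsilon$ when the weights form a pseudometric, also by solving and rounding the cluster LP. They construct the LP solution through preclustering and sampling, whereas Theorem~\ref{thm:lp} uses linear algebra and has polynomial dependence on $1/\varepsilon$. Low-rank matrices need not satisfy any of these conditions.

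Hardness of ratio $2-\varepsilon$ for cluster deletion was shown independently by Cao and Xu~\cite{CX}, by Azizeddin, Kipouridis, and Varma~\cite{AKV}, and by Adriaens~\cite{Adr}. The proof of Theorem~\ref{thm:hard} establishes it for edge-weighted graphs of bounded degree. The factor two in Lemma~\ref{lem:switch} is akin to the integrality gap for uniform metric labeling~\cite{KT} and to the lower bound for correlated sampling~\cite{BGH}. Those results concern rules that select from an unordered set. Our rule may also use the positions of the samples, and we assume only that no position is selected often.

\section{Conclusions}

Low rank by itself makes weighted correlation clustering approximable within a constant, and the best constant that holds for all fixed ranks is two. When the rank grows, a ratio logarithmic in the rank is still achievable in polynomial time.

Several finer questions remain. The rank in Theorem~\ref{thm:hard} grows rapidly as $\varepsilon$ shrinks, so the best ratio for a particular small rank is open. Our reduction also does not limit the number of negative eigenvalues, and we do not know whether fixed rank with one negative eigenvalue admits an approximation scheme. Finally, \alg{FrameCC} is not a practical algorithm. It would be useful to know whether ratio $2+\varepsilon$ can be reached in time $f(r,\varepsilon)\,n^{O(1)}$.

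\end{document}
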